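\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pos}{\operatorname{pos}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\poly}{\operatorname{poly}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Near Time Optimal Motion Through Semialgebraic Sets\\ at Cost Polylogarithmic in the Geometric Tolerance,\\ in Every Fixed Dimension and Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time optimal path parametrization is tractable although a path has no clearance. In contrast, the classical approximation schemes for time optimal motion in a region slow down as a power of the reciprocal clearance. We show that narrow geometry costs only a polylogarithmic factor. Fix the dimension and the order of the dynamics. Let the free space be any bounded closed semialgebraic set, possibly moving, and let the actuation constraint be Lipschitz, bound all derivatives up to that order, and be convex in the highest one. We give a two-pass algorithm that either certifies that two states cannot be joined in a given time, or joins them with actuation error $\epsilon$ and geometric error $\delta$. Its running time is polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$. The trajectory is returned as a data structure that can be evaluated at any instant. For rest-to-rest motion in a static semialgebraic Lipschitz domain, with bounds on velocity, acceleration, jerk and so on up to any fixed order, this gives a fully polynomial approximation scheme for the minimum time that violates no constraint.
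\end{abstract}

\section{Introduction}

An agent that must reach its goal in minimum time is restricted both by geometry and by its actuators, and the two restrictions usually call for very different accuracy. A machine tool may have to stay within micrometres of a curved surface a metre long, while its acceleration and jerk limits are known to about one percent. We ask whether the cost of planning must be governed by the finer of the two.

When the free space is a single path and the dynamics are of second order, narrowness causes no difficulty. The problem can be solved by numerical integration \cite{Bobrow}, by convex optimization \cite{Verscheure}, or by one backward and one forward pass \cite{TOPPRA}. Spasojevic, Murali and Karaman \cite{SMK} identified the optimum as the pointwise supremum of the feasible squared speed profiles, and proved that the two passes converge to it for convex constraints. The method works because the states at a point from which the goal can be reached have a very short description, namely an interval of speeds. This description is lost under jerk constraints \cite{TOPP3}, where a recent method certifies global optimality when a sign condition holds \cite{Jerk}. It is also lost when the path is widened to a tube or a surface.

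For regions with interior, Donald, Xavier, Canny and Reif \cite{DXCR} approximated the minimum time of a point mass among polyhedra, relative to trajectories that keep a safety margin. Their scheme was extended to manipulators \cite{DX} and made faster \cite{RW}. These running times grow as a power of the reciprocal margin, so they are exponential in its number of digits. An exact algorithm is known for a point mass among polygons in the plane, and takes exponential time \cite{CRR}. A recent globally convergent method for smoothness costs of any order \cite{Amiri} starts from a grid search, and its guarantee asks for a number of spline pieces that is a power of the reciprocal tolerance. Without dynamics, on the other hand, planning in a semialgebraic set of fixed dimension takes polynomial time at any clearance \cite{SS}. The effect of clearance on complexity, including for kinodynamic planning, is raised in the survey \cite{Solovey}.

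This paper has two main results. Both hold for fixed dimension and order, a bounded closed semialgebraic free space, and Lipschitz actuation constraints that bound the derivatives and are convex in the highest one. The first replaces the interval of speeds. For a time discretization with exponentially many steps, we show that the least actuation error needed to join two states is nearly constant on each of polynomially many semialgebraic cells (Theorem \ref{Structure}). The second is a two-pass algorithm on these cells. It decides reachability and constructs trajectories, up to actuation error $\epsilon$ and geometric error $\delta$, in time polynomial in the input length, $1/\epsilon$ and $\log(1/\delta)$ (Theorem \ref{Main}).

For static rest-to-rest problems in which slowing down relieves the actuators, the actuation error can be traded for a factor $1+\epsilon$ in time. If the free space is also a Lipschitz domain, the geometric error can be removed (Theorem \ref{MinTime}). Unless $\mathrm P=\mathrm{NP}$, the logarithmic dependence extends neither to $\epsilon$ nor to narrow constraints on velocity (Theorem \ref{Hard}). The degrees of our polynomial bounds are large, so these are results about complexity rather than practical planners.

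The proof uses ideas from Whitney's extension problem, where finiteness principles reduce a convex problem to its subproblems of bounded size \cite{BS,Fefferman,FIL,FS}. Our problem is not convex. We therefore apply a finiteness principle to its \emph{first variation}, and integrate the resulting estimate using bounds on the variation of semialgebraic functions, in the manner of \cite{YC}.

Section \ref{Prelim} collects facts about semialgebraic sets, and Section \ref{Problem} states the problem. Section \ref{Finite} proves the finiteness principle, which Section \ref{Char} uses to obtain the first main result. Section \ref{Alg} gives the algorithm and Section \ref{Opt} its guarantees.

\section{Preliminaries on Semialgebraic Geometry}\label{Prelim}

The dimension $d\ge1$ and the order $r\ge1$ are fixed throughout. Constants $C$, and all polynomial bounds, depend only on $d$ and $r$. We write $|\cdot|$ for the maximum norm and measure distances in it, unless another norm is named. Running times count bit operations.

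\begin{definition}
A set is semialgebraic if it is a Boolean combination of polynomial inequalities, and a map is semialgebraic if its graph is. The \emph{complexity} of a description is the number of polynomials times their largest degree. For rational coefficients, its \emph{size} is its length with the polynomials written densely in binary.
\end{definition}

A \emph{cell} is a connected semialgebraic $C^1$ submanifold. The following are standard consequences of cylindrical algebraic decomposition.

\begin{theorem}[see \cite{BPR,BCR}]\label{CAD}
Suppose the number of variables is bounded by a constant.
\begin{enumerate}
\item[a)] A first order formula over the reals can be made quantifier free in polynomial time. The complexity grows polynomially, also for real coefficients.
\item[b)] Given semialgebraic sets and maps, one can compute in polynomial time a partition of the space into cells, such that each set is a union of cells and each map is $C^1$ on each cell of its domain. A point of each cell can be approximated in time polynomial in the size and the number of digits.
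\item[c)] Given a semialgebraic $Z\subseteq\R^a\times\R^b$, one can compute in polynomial time a semialgebraic map $f$ on the projection of $Z$ to $\R^a$ whose graph lies in $Z$. Such a map also exists for real coefficients.
\item[d)] A set of complexity $\kappa$ has at most $\poly(\kappa)$ connected components. Two distinct points of a component are joined in it by a simple semialgebraic arc of complexity $\poly(\kappa)$.
\end{enumerate}
\end{theorem}

We also use that a semialgebraic function on an interval is $C^1$ and monotone between finitely many break points, whose number is bounded in any semialgebraic family. Tangent spaces, spans and boundedness can be expressed by first order formulas.

\section{Problem Definition}\label{Problem}

We first take the time horizon to be $[0,1]$. A \emph{trajectory} is a $C^{r-1}$ map $x:[0,1]\to\R^d$ with $x^{(r-1)}$ Lipschitz. Its \emph{state} is $(x,x',\dots,x^{(r-1)})$.

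The geometry is given by a non-empty closed semialgebraic set $F\subseteq[0,1]\times[-1,1]^d$ of permitted pairs $(t,x)$. It may have empty interior. We are also given positive rationals $A_1,\dots,A_r$. We put $A_0=1$ and
\[
Jx(t)=\bigl(t,\ x(t),\ x'(t)/A_1,\ \dots,\ x^{(r)}(t)/A_r\bigr).
\]
Let $L$ be the total size of $F$ and the $A_l$. Thus the widths of passages and the ratios of the $A_l$ may be exponentially small or large in $L$.

The actuators are described by a function $g(t,u_0,\dots,u_r)$ on $\R\times(\R^d)^{r+1}$. We assume throughout that:
\begin{enumerate}
\item[(G1)] $g$ is $1$-Lipschitz, and $g\ge|u_l|-1$ for $1\le l\le r$;
\item[(G2)] $g$ is convex in $u_r\in[-1,1]^d$;
\item[(G3)] a subroutine evaluates $g$ at a rational point to accuracy $\eta$, in time polynomial in $L$, $1/\eta$ and the size of the point.
\end{enumerate}

\begin{definition}
A trajectory is $(\epsilon,\delta)$-feasible if $g(Jx(t))\le\epsilon$ for almost every $t$ and $\dist((t,x(t)),F)\le\delta$ for every $t$. It is feasible if it is $(0,0)$-feasible.
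\end{definition}

For example, the Euclidean bounds $\|x^{(l)}\|_2\le A_l$ correspond to
\begin{equation}\label{Norms}
g=\max_{1\le l\le r}\max\bigl\{|u_l|-1,\ (\|u_l\|_2-1)/d\bigr\}.
\end{equation}
Motion along a prescribed path is the case in which $F$ is the product of $[0,1]$ with a curve.

Our trajectories may have exponentially many polynomial pieces. To \emph{compute} a trajectory means to build a data structure that returns its exact state at any rational time $t$. Both the construction and each query obey the stated time bound, and a query may also take time polynomial in the size of $t$.

\section{A Finiteness Principle on Trees}\label{Finite}

This section concerns convex sets only. Consider a finite rooted tree of height at most $H$, where $H\ge1$. Each leaf $v$ carries a convex set $\Omega_v\subseteq\R^N$, and each other vertex $Q$ carries a norm $\|\cdot\|_Q$ on $\R^N$. A \emph{$\lambda$-selection} on a set $S$ of leaves is a choice of $y_v\in\Omega_v$, $v\in S$, such that $\|y_v-y_w\|_Q\le\lambda$ whenever $v,w\in S$ both lie below $Q$.

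\begin{theorem}\label{Tree}
Let $K=(N+2)^{2N+3}$. If every set of at most $K$ leaves has a $1$-selection, then the set of all leaves has a $C_NH^{N+1}$-selection, where $C_N$ depends only on $N$.
\end{theorem}

The sets $\Gamma_\ell$ below, and the induction on the number of directions in which they are wide, are adapted from \cite{FIL,FS}. We need a version in which the norm varies arbitrarily with the vertex, and we can afford a loss that depends on $H$.

\begin{proof}
Replace $\|\cdot\|_Q$ by the maximum of the norms of $Q$ and its ancestors. Selections are unchanged, and norms now increase down the tree.

Let $\Gamma_\ell(v)$ consist of those $y$ such that, for every set $S$ of at most $(N+2)^\ell$ leaves, some $1$-selection on $S\cup\{v\}$ has $y_v=y$. These are convex subsets of $\Omega_v$, decreasing in $\ell$. By Helly's theorem, $\Gamma_{2N+2}(v)\neq\emptyset$. We also have a transport property:
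\begin{quote}
if $\ell\ge1$, $y\in\Gamma_\ell(v)$ and $w$ is a leaf, then some $y'\in\Gamma_{\ell-1}(w)$ satisfies $\|y-y'\|_Q\le1$ for all $Q$ above both $v$ and $w$.
\end{quote}
Indeed, for each $S$ with at most $(N+2)^{\ell-1}$ leaves, consider the convex set of values at $w$ of the $1$-selections on $S\cup\{v,w\}$ with $y_v=y$. Any $N+1$ of these sets meet, since $(N+1)(N+2)^{\ell-1}+1\le(N+2)^\ell$. Helly's theorem gives $y'$.

We write a $k$-simplex as $f(\Sigma)$, where $f:\R^{k+1}\to\R^N$ is linear and $\Sigma$ is the standard simplex with vertices $e_0,\dots,e_k$. Call it \emph{$a$-fat for $Q$} if $\|f(c)\|_Q\ge a\|c\|_1$ whenever the coordinates of $c$ sum to zero. Put $\kappa=1/(8(N+1))$, $M_N=1$, $b_{N+1}=0$, and
\[
a_k=1+(M_k+3)H/\kappa,\qquad M_{k-1}=4Na_k/\kappa,\qquad b_k=b_{k+1}+M_k+1 .
\]
We prove the following claim by descending induction on $k=N,\dots,0$, with $\ell=2(N-k+1)$.
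\begin{quote}
Let $v$ be a leaf below a non-leaf vertex $Q$, and let $\Gamma_\ell(v)$ contain a $k$-simplex $f(\Sigma)$ that is $a_k$-fat for $Q$. Then there are points $P_R$, for $R$ in the subtree of $Q$, such that $P_Q$ is the barycentre of the simplex, $P_w\in\Omega_w$ at each leaf, and $\|P_{R'}-P_R\|_R\le b_k$ whenever $R'$ is a child of $R$.
\end{quote}
A single point is a fat $0$-simplex. So the case $k=0$, applied at the root, gives a $2Hb_0$-selection. Since $b_0=O(H^N)$, this proves the theorem.

Write $M=M_k$. For each leaf $w$ below $Q$, transport the vertices of $f$ to obtain a simplex $f_w(\Sigma)\subseteq\Gamma_{\ell-1}(w)$, taking $f_v=f$. Each of these is $(a_k-1)$-fat for $Q$.

We descend from $Q$. At a vertex $R$ that is $h$ levels below $Q$, we maintain $P_R=f_u(c)$. Here $u$ is a leaf in the subtree of $R$, and $c\in\Sigma$ is within $2\kappa h/H$ of the barycentre in $\|\cdot\|_1$. In particular, all coordinates of $c$ are at least $4\kappa$. If $R$ is a leaf, then $P_R\in\Omega_R$ as required.

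Otherwise, let $\Pi$ be the affine hull of $f_u(\Sigma)$. For each child $R'$ choose a leaf $w$ in its subtree. Transport the vertices $f_w(e_i)$ to points $p_i\in\Gamma_{\ell-2}(u)$. Then
\[
\|p_i-f_w(e_i)\|_R\le1,\qquad \|p_i-f_u(e_i)\|_Q\le3 .
\]

\emph{Case 1: for every child, all $p_i$ are within $M$ of $\Pi$ in $\|\cdot\|_R$.} This always holds when $k=N$. Fix a child, and write a nearest point of $\Pi$ to $p_i$ as $f_u(Te_i)$, where $T$ is linear and preserves coordinate sums. Fatness gives $\|Te_i-e_i\|_1\le(M+3)/(a_k-1)=\kappa/H$. Hence $T$ is invertible, and $c'=T^{-1}c$ satisfies $\|c'-c\|_1\le2\kappa/H$, so that $c'\in\Sigma$. Put $P_{R'}=f_w(c')$. Then
\[
\|P_{R'}-P_R\|_R=\|(f_w-f_uT)(c')\|_R\le M+1,
\]
and the descent continues.

\emph{Case 2: some $p_i$ is farther than $M$ from $\Pi$.} Slide it towards $f_u(e_i)$ until the distance equals $M$. We obtain a point $p=f_u(b)+n$ of $\Gamma_{\ell-2}(u)$, where $f_u(b)$ is a nearest point of $\Pi$ and the coordinates of $b$ sum to one. As in Case 1, $\|b-e_i\|_1\le\kappa/H$, so $\|b\|_1\le2$. The coordinates of $c-\kappa b$ are therefore non-negative, and
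\[
P_R+\kappa n=\kappa p+f_u(c-\kappa b)\in\Gamma_{\ell-2}(u).
\]
Let $\beta_1,\dots,\beta_k$ be an Auerbach basis of the direction space of $\Pi$, so that $\|\beta_j\|_R=1$ and $\|\sum\alpha_j\beta_j\|_R\ge\max|\alpha_j|$. By fatness, $P_R+\kappa M\beta_j\in f_u(\Sigma)$.

These $k$ points, together with $P_R$ and $P_R+\kappa n$, span a $(k+1)$-simplex in $\Gamma_{\ell-2}(u)$. If $U=\|\alpha n+M\sum\alpha_j\beta_j\|_R$, then $M|\alpha|\le U$, and consequently $M|\alpha_j|\le2U$. So this simplex is $\kappa M/(4k+2)$-fat for $R$, and hence $a_{k+1}$-fat. Its barycentre is within $M$ of $P_R$ in $\|\cdot\|_R$. We keep $P_R$, and take the points at all strict descendants of $R$ from the claim for $k+1$. The increments are at most $b_{k+1}+M\le b_k$.
\end{proof}

\section{Characterization of the Optimal Slack}\label{Char}

We now discretize time with an exponentially small step. The goal of this section is Theorem \ref{Structure}, which shows that the discrete problem nevertheless has a short approximate description.

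Fix $\delta\in(0,1)$, a power of two, and let $G$ be the closed $\delta/2$-neighbourhood of $F$. Fix a step $\tau=2^{-H}\le\delta$ such that
\begin{equation}\label{Small}
\tau A_{l+1}\le A_l\qquad(0\le l<r).
\end{equation}

A \emph{node} is a time together with a state, $z=(t,x_0,\dots,x_{r-1})$. We write
\[
\pos z=(t,x_0),\qquad \bar z=(t,\ x_0/A_0,\ \dots,\ x_{r-1}/A_{r-1}).
\]
For nodes $z,z'$ at times $t<t'$, let $X$ be the polynomial of degree at most $2r-1$ that has these states at these times. The \emph{slack} of the step is
\[
e(z,z')=\min\Bigl\{\tfrac14,\ \max\Bigl\{\Bigl|\tfrac{t'-t}{\tau}-1\Bigr|,\ |\pos z|-2,\ |\pos z'|-2,\ \max_{[t,t']}g(JX)\Bigr\}\Bigr\}.
\]
We put $e(z,z')=1/4$ if $t'\le t$. Note that the times of the nodes are variables.

A \emph{chain of level $k$} is a sequence of nodes $z_0,\dots,z_m$, with $m=2^k$ and $\pos z_j\in G$ for $0<j<m$. Its slack is $\max_je(z_j,z_{j+1})$. Let $E_k(z,z')$ be the least slack of such a chain from $z$ to $z'$. The minimum exists because $G$ is closed, chains of slack below $1/4$ form a bounded set, and $e$ is continuous (Lemma \ref{Lip}). We have $E_0=e$ and
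\begin{equation}\label{Bellman}
E_k(z,z')=\min_{\pos w\in G}\max\{E_{k-1}(z,w),\,E_{k-1}(w,z')\}.
\end{equation}

\begin{theorem}\label{Structure}
For $\eta\in(0,1)$, one can compute in time $\poly(L,H,1/\eta)$ a partition of the space of pairs of nodes into cells, on each of which every function $E_0,\dots,E_H$ oscillates by at most $\eta$.
\end{theorem}

The definition of $E_H$ involves $2^H$ nodes, so Theorem \ref{CAD} does not apply to it. We will instead control its derivative by subchains of bounded length.

For $1\le n\le r$, let $P_{z,n}(s)=\sum_{l<n}x_l(s-t)^l/l!$. For a time scale $D>0$ define
\[
\Phi_D(z,z')=\left(\frac{t'-t}{D},\ \left(\frac{(P_{z',n}-P_{z,n})^{(l)}(t')}{A_nD^{n-l}}\right)_{0\le l<n\le r}\right),\qquad
\Theta_D(z,z')=\bigl(\bar z,\ \bar z',\ \Phi_D(z,z')\bigr).
\]
Call a chain \emph{regular} if its slack is below $1/4$. Its steps then have lengths between $3\tau/4$ and $5\tau/4$. Its polynomial pieces form a $C^{r-1}$ spline $X$, and (G1) gives $|X^{(n)}|\le2A_n$ for $1\le n\le r$. By Taylor's theorem,
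\begin{equation}\label{Bounded}
|\Theta_D(z_i,z_j)|<C_0:=2^{r+2}\qquad\text{whenever } 0<(j-i)\tau\le D .
\end{equation}

\begin{lemma}\label{Lip}
We have $|e(z,z')-e(w,w')|\le C\,|\Theta_\tau(z,z')-\Theta_\tau(w,w')|$. Every $E_k$ is $B$-Lipschitz, with $B=2^{\poly(L,H)}$.
\end{lemma}

\begin{proof}
Write $X(t+\tau s)=P_{z,r}(t+\tau s)+A_r\tau^rh(s)$. The derivatives of $h$ of orders below $r$ vanish at $0$. At $(t'-t)/\tau$ they are the entries of $\Phi_\tau$ with $n=r$. These data determine $h$. Moreover,
\[
\frac{X^{(l)}(t+\tau s)}{A_l}=\sum_{q=l}^{r-1}\frac{A_q\tau^{q-l}}{A_l}\,\frac{x_q}{A_q}\,\frac{s^{q-l}}{(q-l)!}+\frac{A_r\tau^{r-l}}{A_l}\,h^{(l)}(s),
\]
and $A_q\tau^{q-l}\le A_l$ by \eqref{Small}. So $JX(t+\tau s)$ is $C$-Lipschitz in $s\in[0,2]$ and in the entries of $\Theta_\tau$, on the region where $|\Theta_\tau|\le C_0+1$ and $|(t'-t)/\tau-1|\le1/2$.

The first claim is trivial unless one of the two slacks is below $1/4$ and the two values of $\Theta_\tau$ are within $1/4$. In that case both pairs lie in this region, and (G1) applies.

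Next, $e$ is constant outside the box $|\bar z|,|\bar z'|\le3$, and near that box the derivative of $\Theta_\tau$ is at most $2^{\poly(L,H)}$. Hence $e$ is $B$-Lipschitz. The end nodes of a chain are unconstrained, so $E_k$ is $B$-Lipschitz too.
\end{proof}

A \emph{variation} of a node is a tangent vector $\zeta=(\theta,\xi_0,\dots,\xi_{r-1})$, normalized to $\bar\zeta$ in the same way as a node. For an index set $I\subseteq\{0,\dots,m\}$, let $\Theta_I$ be the list of the maps $\Theta_D(z_i,z_j)$ over consecutive elements $i<j$ of $I$. In each entry, $D$ is the least of $\tau,2\tau,4\tau,\dots$ that is at least $(j-i)\tau$. Let $N=1+dr(r+1)/2$, and let $K$ be as in Theorem \ref{Tree}.

\begin{lemma}\label{Variation}
Let $z_0,\dots,z_m$ be a regular chain of level at most $H$. Prescribe variations $\zeta_0,\zeta_m$ and linear subspaces $T_j\subseteq\R^{1+d}$, $0<j<m$. Call a family of variations admissible if it takes the prescribed values at the ends, and has $(\theta,\xi_0)\in T_j$ at each of its other indices $j$.

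Suppose every $I\supseteq\{0,m\}$ with at most $K+2$ elements carries an admissible family with $|d\Theta_I(\zeta)|\le\rho$. Then the whole chain carries an admissible family with
\[
|d\Theta_\tau(\zeta_j,\zeta_{j+1})|\le CH^{N+r+1}\rho\qquad(0\le j<m).
\]
\end{lemma}

\begin{proof}
The cases $m=1$ and $\rho=0$ are immediate, so we take $m\ge2$ and scale to $\rho=1$. Let $t_j$ be the time of $z_j$, and write $P_{j,n}=P_{z_j,n}$.

\emph{Step 1: linearization.} To a variation $\zeta$ of $z_j$ associate
\[
y(\zeta)=(\theta,Y_1,\dots,Y_r)\in\R^N,\qquad Y_n(s)=\sum_{l<n}\xi_l\frac{(s-t_j)^l}{l!}.
\]
Here $\R^N$ is the space of tuples in which $Y_n$ is any $\R^d$-valued polynomial of degree below $n$. On this space define
\[
\|y\|_{j,D}=\max\left\{\frac{|\theta|}{D},\ \max_{0\le l<n\le r}\frac{|(Y_n-\theta P_{j,n}')^{(l)}(t_j)|}{A_nD^{n-l}}\right\}.
\]
This norm decreases with $D$. The variation of $P_{j,n}$ under $\zeta$ is $Y_n-\theta P_{j,n}'$. Taking into account that $t_j$ also moves, the variation of $(P_{j,n}-P_{i,n})^{(l)}(t_j)$ is
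\[
(Y_n-\theta P_{i,n}')^{(l)}(t_j),\qquad\text{where now }(\theta,Y_1,\dots,Y_r)=y(\zeta_j)-y(\zeta_i).
\]
Suppose $|j-i|\tau\le D$. Moving the evaluation point by at most $2D$ changes the norm by a bounded factor. Also, Taylor's theorem gives $|(P_{j,n}-P_{i,n})^{(l+1)}(t_j)|\le CA_nD^{n-l-1}$. Therefore
\begin{equation}\label{Equiv}
\|\cdot\|_{i,D}\asymp\|\cdot\|_{j,D},\qquad |d\Phi_D(\zeta_i,\zeta_j)|\asymp\|y(\zeta_j)-y(\zeta_i)\|_{i,D},
\end{equation}
where $\asymp$ denotes equality up to a factor $C$.

\emph{Step 2: a tree of overlapping intervals.} The root is the index interval $[0,m]$. An interval $[a,a+4c]$ has the children $[a,a+2c]$, $[a+c,a+3c]$ and $[a+2c,a+4c]$. An interval $[a,a+2]$ has three leaves as children, with indices $a$, $a+1$, $a+2$. Children of different vertices are regarded as different, so many leaves $v$ may share an index $j(v)$. The height is at most $H$.

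For $Q=[a,b]$ let $D_Q=(b-a)\tau$ and $\|\cdot\|_Q=\|\cdot\|_{a,D_Q}$. Let $\Omega_v$ consist of the $y(\zeta)$ with $\zeta$ admissible at $j(v)$ and $|\bar\zeta|\le1$.

Given at most $K$ leaves, apply the hypothesis to their indices together with $0$ and $m$. If two of the leaves lie below $Q$, their indices are linked by at most $K$ consecutive pairs of $I$, all inside $Q$ and all of scale at most $D_Q$. By \eqref{Equiv} we have a $C$-selection on these leaves. Theorem \ref{Tree} now gives a $\lambda$-selection $y_v=(\theta_v,Y_{v,1},\dots,Y_{v,r})$ on all leaves, with $\lambda=CH^{N+1}\ge1$.

\emph{Step 3: a partition of unity.} For each non-leaf $Q$, choose smooth functions $\varphi_R\ge0$ on $\R$, one for each child $R$, that sum to one and satisfy $|\varphi_R^{(p)}|\le CD_Q^{-p}$ for $p\le r$. The weight passes from the first child to the second, and then from the second to the third. For $Q=[a,a+4c]$ the two transitions lie strictly inside $(t_{a+c},t_{a+2c})$ and $(t_{a+2c},t_{a+3c})$. For $Q=[a,a+2]$ they lie strictly inside its two steps.

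Let $\chi_v$ be the product of the $\varphi_R$ along the path to the leaf $v$, so that $\sum_v\chi_v=1$. Call $v$ \emph{active} at $t\in[t_0,t_m]$ if $t$ is in the support of every factor. In that case $|t-t_{j(v)}|\le2\tau$, and $t$ is not the time of another node. For inactive leaves, $\chi_v$ and all its derivatives vanish at $t$.

Let $1\le p\le r$, and let vectors $f_v$ be given at the leaves active at $t$. Suppose $|f_v-f_w|\le D_Q^p$ whenever $v$ and $w$ lie below $Q$. We claim that
\begin{equation}\label{Cancel}
\Bigl|\sum_v\chi_v^{(p)}(t)f_v\Bigr|\le CH^p .
\end{equation}
There are at most $H^p$ ways to assign the $p$ derivatives to levels of the tree. Fix one, and consider the vertices $Q$ whose children form the deepest differentiated level. They have a common scale $D$. The coefficients of the leaves below each such $Q$ sum to zero, because the derivatives of a partition of unity do. So we may subtract the value at one active leaf below $Q$, and assume $|f_v|\le D^p$. The absolute values of all the coefficients sum to at most $CD^{-p}$, since each undifferentiated level contributes a factor of one. This proves \eqref{Cancel}.

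\emph{Step 4: patching.} Let $X$ be the spline of the chain, and put $W_v=Y_{v,r}-\theta_vX'$. Let $v,w$ lie below $Q$ and be active at a time $t$ between nodes. With $j=j(v)$ and $\vartheta=\theta_v-\theta_w$, we have $|\vartheta|\le\lambda D_Q$ and, for each $n$,
\[
W_v-W_w=(Y_{v,n}-Y_{w,n}-\vartheta P_{j,n}')+(Y_{v,r}-Y_{v,n})-(Y_{w,r}-Y_{w,n})-\vartheta\,(X-P_{j,n})'.
\]
For $l<n$, the $l$-th derivative at $t$ of each of the four terms is at most $C\lambda A_nD_Q^{n-l}$. For the first term this is the selection bound together with \eqref{Equiv}. For the next two it follows from $|\bar\zeta|\le1$ and \eqref{Small}. For the last it is Taylor's theorem.

Define $\theta=\sum_v\chi_v\theta_v$ and $S_{p,l}=\sum_v\chi_v^{(p)}W_v^{(l)}$. Applying \eqref{Cancel}, with $n=p+l$, gives
\[
|\theta|\le1,\qquad|\theta'|\le C\lambda H,\qquad |S_{p,l}|\le C\lambda H^pA_{p+l}\quad(p\ge1,\ p+l\le r).
\]
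For $0\le n\le r$ put
\[
\xi_n=\sum_v\chi_vY_{v,r}^{(n)}+\sum_{p=1}^n\binom np S_{p,n-p}.
\]
Then $|\xi_n|\le C\lambda H^rA_n$. For $n<r$ the formula involves derivatives of $X$ of order below $r$ only, so $\xi_n$ is continuous across nodes. Between nodes, $\xi_n=(\sum_v\chi_vW_v)^{(n)}+\theta X^{(n+1)}$, and hence
\begin{equation}\label{VarODE}
\xi_n'=\xi_{n+1}+\theta'X^{(n+1)}\qquad(0\le n<r).
\end{equation}

Let $\zeta_j$ be the value of $(\theta,\xi_0,\dots,\xi_{r-1})$ at $t_j$. Only leaves of index $j$ are active there. Thus, for $0<j<m$, the pair $(\theta,\xi_0)(t_j)$ is a convex combination of elements of $T_j$. For $j=0$ and $j=m$, all active leaves carry the prescribed variation, so the terms $S_{p,n-p}$ vanish and $\zeta_j$ is as prescribed. The family is therefore admissible, and $|\bar\zeta_j|\le C\lambda H^r$.

\emph{Step 5: the bound on a step.} Fix $j$ and $n$. For $t\in[t_j,t_{j+1}]$ let
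\[
U_t(s)=\sum_{l<n}\xi_l(t)\frac{(s-t)^l}{l!}-\theta(t)P_{j,n}'(s).
\]
By \eqref{VarODE},
\[
\partial_tU_t(s)=\xi_n(t)\frac{(s-t)^{n-1}}{(n-1)!}+\theta'(t)\sum_{l<n}(X-P_{j,n})^{(l+1)}(t)\frac{(s-t)^l}{l!}.
\]
For $l<n$, the $l$-th derivative of this polynomial at $s=t_j$ is at most $C\lambda H^rA_n\tau^{n-1-l}$. Integrating it, and $\theta'$, over the step gives $\|y(\zeta_{j+1})-y(\zeta_j)\|_{j,\tau}\le C\lambda H^r$. The lemma follows from \eqref{Equiv}.
\end{proof}

The next lemma supplies the hypothesis of Lemma \ref{Variation}. Its bound depends only on the end nodes, and not on the subchain between them.

\begin{lemma}\label{Lift}
Let $M\subseteq\R^a$ be a semialgebraic $C^1$ submanifold, and let $\pi:\R^a\to\R^n$ and $\Theta:\R^a\to\R^b$ be polynomial maps with $|\Theta|\le C_0$ on $M$. Suppose $a,b,n$ are bounded by a constant. One can compute in polynomial time a partition of $\R^n$ into cells, and a semialgebraic map $\Psi:\R^n\to[-C_0,C_0]^{nb}$ that is $C^1$ on each cell, with the following property. If $z\in M$, and $u$ is tangent at $\pi(z)$ to the cell containing $\pi(z)$, then some $\zeta\in T_zM$ satisfies
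\[
d\pi(\zeta)=u,\qquad |d\Theta(\zeta)|\le2n\,|d\Psi(u)| .
\]
\end{lemma}

\begin{proof}
Let $W(z)$ be the set of $\alpha\in\R^n$ such that $|\alpha\cdot d\pi(\zeta)|\le|d\Theta(\zeta)|$ for all $\zeta\in T_zM$. By linear programming duality,
\begin{equation}\label{Dual}
\min\{|d\Theta(\zeta)|:\zeta\in T_zM,\ d\pi(\zeta)=u\}=\sup_{\alpha\in W(z)}\alpha\cdot u ,
\end{equation}
with both sides infinite if no such $\zeta$ exists.

We process a cell $S$ of dimension $k$, beginning with $S=\R^n$. If $k=0$, take $\Psi=0$. Otherwise, for $\sigma\in S$, let $W_\sigma$ be the union of the orthogonal projections of $W(z)$ to $T_\sigma S$, over all $z\in M$ with $\pi(z)=\sigma$.

We first show that the set $S_\infty$ where $W_\sigma$ is unbounded has dimension below $k$. If not, it contains the image of an open box under a semialgebraic $C^1$ chart of $S$. At each point of the box, $W_\sigma$ is unbounded on at least one of the $k$ coordinate vectors. This covers the box by $k$ semialgebraic sets, and one of them has interior. So there is a coordinate curve $\sigma(s)$, $s\in[0,1]$, with $W_{\sigma(s)}\cdot\sigma'(s)$ unbounded for every $s$.

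By Theorem \ref{CAD}(c), there is a semialgebraic map $z(s,R)\in M$, with $\pi(z(s,R))=\sigma(s)$, such that some $\alpha\in W(z(s,R))$ has $|\alpha\cdot\sigma'(s)|\ge R$. For each $R$ we then have $|\partial_s\Theta(z(s,R))|\ge R$ at all but finitely many $s$. But each coordinate of $\Theta(z(\cdot,R))$ is bounded by $C_0$ and is monotone on a number of pieces bounded independently of $R$. This is a contradiction for large $R$.

On $S\setminus S_\infty$, let $q(\sigma)$ be the dimension of the span of $W_\sigma$. Choose semialgebraically points $z_1,\dots,z_q\in M$ over $\sigma$, and vectors $\alpha_i\in W(z_i)$, whose projections span a parallelepiped of at least half the supremal $q$-volume available in $W_\sigma$. By Cramer's rule, each element of $W_\sigma$ is a combination of these projections with coefficients in $[-2,2]$. Put
\[
\Psi=(\Theta(z_1),\dots,\Theta(z_q),0,\dots,0).
\]

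Partition $S$ into cells compatible with $S_\infty$, on which $q$ is constant and the $z_i$ are $C^1$. A cell of dimension $k$ is open in $S$ and avoids $S_\infty$. For $u$ tangent to it, $d\pi(dz_i(u))=u$, and hence
\[
|\alpha_i\cdot u|\le|d\Theta(dz_i(u))|\le|d\Psi(u)|.
\]
By \eqref{Dual}, the conclusion holds on this cell. We process the cells of lower dimension in the same way, redefining $\Psi$ on them. Each round takes polynomial time by Theorem \ref{CAD}, and the recursion has depth at most $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Structure}]
Partition $G$ into cells, which we call strata. A \emph{type} consists of an integer $0\le b\le K$, strata $G_1,\dots,G_b$, and scales $D_0,\dots,D_b\in\{\tau,2\tau,4\tau,\dots,1\}$. There are $\poly(L,H)$ types. For each type, let $M$ be the manifold of tuples of nodes $(w_0,\dots,w_{b+1})$ with
\[
\pos w_i\in G_i\quad(1\le i\le b),\qquad |\Theta_{D_i}(w_i,w_{i+1})|<C_0\quad(0\le i\le b).
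\]
Apply Lemma \ref{Lift}, with $\pi=(w_0,w_{b+1})$ and with $\Theta$ the list of these maps $\Theta_{D_i}$. Let $\mathcal S$ be a partition into cells that refines all the resulting partitions, and let $\Psi$ be the list of all the resulting maps.

Let $\sigma(s)$, $s\in[0,1]$, be a continuous semialgebraic curve in a cell of $\mathcal S$, and put $f(s)=E_k(\sigma(s))$. We claim that wherever $\sigma$ is $C^1$, the upper right Dini derivative satisfies
\begin{equation}\label{Dini}
D^+f(s)\le\Lambda\,|(\Psi\circ\sigma)'(s)|,\qquad\Lambda=CH^{N+r+1}.
\end{equation}
This is clear if $f(s)=1/4$. Otherwise take an optimal chain for $\sigma(s)$, which is regular. Let $T_j$ be the tangent space at $\pos z_j$ of the stratum containing it, and prescribe $(\zeta_0,\zeta_m)=\sigma'(s)$.

By \eqref{Bounded}, each subchain considered in Lemma \ref{Variation} belongs to the manifold of some type. So Lemma \ref{Lift} verifies the hypothesis of Lemma \ref{Variation} with $\rho=C|(\Psi\circ\sigma)'(s)|$, and we obtain variations $\zeta_j$ of the whole chain. Move the end nodes along $\sigma$. Move each other node along a $C^1$ curve with initial velocity $\zeta_j$, keeping its position in its stratum. The result is a chain for $\sigma(s+h)$. By Lemma \ref{Lip}, its slack is at most $f(s)+CH^{N+r+1}\rho h+o(h)$. This proves \eqref{Dini}.

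The function $f$ is continuous, and it is locally Lipschitz off a finite set. Integrating \eqref{Dini} gives
\begin{equation}\label{Integrated}
f(1)-f(0)\le\Lambda\sum_a\int_0^1|(\Psi_a\circ\sigma)'(s)|\,ds ,
\end{equation}
where $\Psi_a$ runs over the coordinates of $\Psi$.

For a rational $\nu>0$, refine $\mathcal S$ into cells compatible with all the sets $\{\Psi_a<i\nu\}$, where $i$ is an integer and $|i|\le C_0/\nu+1$. Each new cell is a connected subset of a set
\[
U=S\cap\bigcap_a\{i_a\nu\le\Psi_a<(i_a+1)\nu\},\qquad S\in\mathcal S .
\]
The complexity of $U$ is $\poly(L,H)$, \emph{independently of $\nu$}. By Theorem \ref{CAD}(d), two points of the new cell are joined in $U$ by a simple arc of complexity $\poly(L,H)$.

There is therefore a bound $\kappa=\poly(L,H)$ both on the number of coordinates $\Psi_a$ and on the number of components in which a level set of $\Psi_a$ meets the arc. Along the arc, $\Psi_a$ stays in an interval of length $\nu$ and takes almost every value at most $\kappa$ times. So each integral in \eqref{Integrated} is at most $\kappa\nu$. Hence $E_k$ oscillates by at most $\Lambda\kappa^2\nu$ on the cell. Taking $1/\nu=\lceil\Lambda\kappa^2/\eta\rceil$ completes the proof.
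\end{proof}

\section{Algorithm}\label{Alg}

Like the algorithm of \cite{TOPPRA}, ours tabulates what can be reached in a first pass and selects states in a second. Since there are $2^H$ steps, the passes run over time scales instead of over consecutive steps.

By decreasing them if necessary, we may assume that $\epsilon\le1/8$ and $\delta$ are powers of two. Take $H=\poly(L)+\log_2(1/(\epsilon\delta))$, with the polynomial large enough for \eqref{Small} and for the estimates in the proof of Theorem \ref{Main}. Put
\[
\eta=\epsilon/(20H^2),\qquad\beta=3H\eta .
\]
Let $\mathcal P$ be the partition from Theorem \ref{Structure}. The tables $\hat E_k$ below assign a rational number to each cell of $\mathcal P$, and we regard them as functions on pairs of nodes.

\medskip
\noindent\textbf{Algorithm 1: Upward-Downward Algorithm.}

\noindent\emph{Upward pass.}
\begin{enumerate}
\item For each $S\in\mathcal P$, let $\hat E_0(S)$ be within $\eta$ of the value of $e$ at some point of $S$.
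\item For $k=1,\dots,H$ and $S\in\mathcal P$, let $\hat E_k(S)$ be the least value of $\max\{\hat E_{k-1}(z,w),\hat E_{k-1}(w,z')\}$ over $(z,z')\in S$ and $\pos w\in G$.
\end{enumerate}
\emph{Downward pass, given states $p,q$ and a query time $t$.}
\begin{enumerate}
\item[3.] Set $z=(0,p)$ and $z'=(1,q)$. If $\hat E_H(z,z')>\epsilon/4+\beta$, report infeasibility and stop.
\item[4.] For $k=H,\dots,1$: find $w$ with $\pos w\in G$ that minimizes $\max\{\hat E_{k-1}(z,w),\hat E_{k-1}(w,z')\}$. Round $w$ to a fixed dyadic grid, with error at most $\min\{\beta/B,\delta/4\}$. Replace $z'$ by $w$ if $t$ is less than the time of $w$, and replace $z$ by $w$ otherwise.
\item[5.] Return the polynomial of degree at most $2r-1$ that joins $z$ to $z'$.
\end{enumerate}
All choices are deterministic, and the choice of $w$ depends only on $(z,z',k)$.

\section{Approximate Optimality}\label{Opt}

We first prove the guarantee for Algorithm 1. We then apply it to minimum time, and finally show that two natural strengthenings are impossible.

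\begin{theorem}\label{Main}
Fix $d$ and $r$. Let $F\subseteq[0,1]\times[-1,1]^d$ be closed and semialgebraic, let $g$ satisfy (G1)--(G3), and let $\epsilon,\delta\in(0,1)$. For any rational states $p$ and $q$, Algorithm 1 either reports correctly that no feasible trajectory joins them, or computes an $(\epsilon,\delta)$-feasible trajectory from $p$ to $q$. Its running time is polynomial in $L$, $1/\epsilon$, $\log(1/\delta)$ and the sizes of $p$ and $q$. One upward pass serves all pairs $p,q$.
\end{theorem}

\begin{proof}
\emph{Accuracy of the tables.} Theorem \ref{Structure} gives $|\hat E_0-E_0|\le2\eta$. By \eqref{Bellman} and Theorem \ref{Structure}, each further level adds at most $\eta$ to the error. Hence
\begin{equation}\label{Tables}
|\hat E_k-E_k|\le(k+2)\eta\le\beta\qquad(0\le k\le H).
\end{equation}

\emph{Reports of infeasibility are correct.} Let $x$ be a feasible trajectory from $p$ to $q$. On each interval $[j\tau,(j+1)\tau]$, replace $x^{(r)}$ by its average, and integrate from $p$. This changes each derivative of order below $r$ by at most $2A_r\tau$. Restore the final state by adding one polynomial of degree at most $2r-1$ with zero initial state. Its derivatives on $[0,1]$ are at most $CA_r\tau$. The resulting spline $X$ has degree at most $2r-1$, so it is the spline determined by its nodes at the times $j\tau$.

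For $t$ and $t'$ in one step, all blocks of $JX(t)$ except the last are within $2^{\poly(L)}\tau$ of those of $Jx(t')$. The last block is equally close to the average of $x^{(r)}/A_r$ over the step. By (G1), (G2) and Jensen's inequality, $g(JX)\le2^{\poly(L)}\tau\le\epsilon/4$. The positions of the nodes are within $CA_r\tau\le\delta/2$ of $F$. Thus $E_H((0,p),(1,q))\le\epsilon/4$, and by \eqref{Tables} step 3 does not stop.

\emph{The output is $(\epsilon,\delta)$-feasible.} If step 3 does not stop, then $E_H((0,p),(1,q))\le\epsilon/4+2\beta$. By \eqref{Bellman}, \eqref{Tables} and Lemma \ref{Lip}, the rounded node in step 4 satisfies
\[
\max\{E_{k-1}(z,w),E_{k-1}(w,z')\}\le E_k(z,z')+3\beta .
\]
Following both halves at every level defines a single sequence of $2^H$ steps, independent of $t$. Each step has slack at most $\epsilon/4+(3H+2)\beta\le\epsilon<1/4$. So the times increase from $0$ to $1$, and the spline $X$ of the sequence satisfies $g(JX)\le\epsilon$. A query returns the piece of $X$ at time $t$.

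The position of each interior node is within $3\delta/4$ of $F$, and each step has an interior node as an end. Along a step, $(t,X(t))$ moves by at most $2\tau(1+2A_1)\le\delta/4$. Hence $X$ is $(\epsilon,\delta)$-feasible.

\emph{Running time.} For step 1, approximate a point of the cell to within $\eta/(2B)$. If the approximation is outside the region used in the proof of Lemma \ref{Lip}, its slack is $1/4$. Otherwise that proof shows that $O(1/\eta)$ evaluations of $g$ determine its slack to within $\eta/2$. Steps 2 and 4 run through triples or pairs of cells, and apply Theorem \ref{CAD} to a formula in at most three nodes. Every node chosen in step 4 is an end of a regular chain, so $|\bar w|\le3$. Its size after rounding therefore has a polynomial bound that does not depend on the level.
\end{proof}

For the minimum time problem, let the free space be a static closed semialgebraic set $F\subseteq[-\frac12,\frac12]^d$, and let $g$ be independent of $t$. We assume that standing still and slowing down relieve the actuators. Precisely, for a given $\mu\in(0,1]$:
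\begin{enumerate}
\item[(M1)] $g(u_0,0,\dots,0)\le-\mu$ for all $u_0$;
\item[(M2)] if $\gamma\in[0,1]$ and $g(u)\le\mu\gamma$, then $g\bigl(u_0,\,u_1/(1+\gamma),\,\dots,\,u_r/(1+\gamma)^r\bigr)\le0$.
\end{enumerate}

The derivative bounds \eqref{Norms} satisfy these conditions with $\mu=1/d$. Torque limits of a rigid manipulator, with $r=2$, give a second example. Suppose the normalized torque $\mathcal T(u)$, with its arguments clamped to $[-2,2]$, is efficiently computable and $\ell$-Lipschitz with $\ell\ge1$. Suppose also that gravity uses at most a fraction $1-\kappa$ of each limit. Then $g=\max\{|u_1|-1,\,|u_2|-1,\,(|\mathcal T|-1)/\ell\}$ works with $\mu=\kappa/\ell$, because slowing down divides the inertial part of $\mathcal T$ by $(1+\gamma)^2$.

We say that $F$ satisfies the \emph{cone condition} if, for some $\varrho\in(0,1]$, every $c\in\R^d$ has a vector $n_c$ with $|n_c|\le1$ such that
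\[
x+s(n_c+b)\in F\qquad\text{whenever } x\in F,\ |x-c|\le\varrho,\ |b|\le\varrho,\ 0\le s\le\varrho .
\]
By compactness, this holds for the closure of any bounded Lipschitz domain, however narrow its passages. The number $\varrho$ is not part of the input.

\begin{theorem}\label{MinTime}
Fix $d$ and $r$, and assume (G1)--(G3), (M1) and (M2). Let $p\ne q$ be rational points in one connected component of the static set $F$, with their sizes included in $L$. Let $T^*$ be the infimum of the durations of trajectories in $F$ that satisfy $g\le0$ and go from rest at $p$ to rest at $q$. Let $\epsilon,\delta\in(0,1)$.
\begin{enumerate}
\item[a)] In time $\poly(L,1/\mu,1/\epsilon,\log(1/\delta))$, one can compute a rest-to-rest trajectory from $p$ to $q$ that satisfies $g\le0$, stays within $\delta$ of $F$, and has duration at most $(1+\epsilon)T^*$.
\item[b)] If $F$ satisfies the cone condition, one can compute such a trajectory lying in $F$ itself, in time $\poly(L,1/\mu,1/\epsilon)$.
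\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\gamma=1/\lceil6/\epsilon\rceil$. Let $F'$ be the closed $\delta/2$-neighbourhood of $F$, and let $T'\le T^*$ be the optimal time in $F'$. Then $T'\ge T_0:=|p-q|/A_1$.

The grid cubes of side $\delta/2$ that meet $F$ lie in $F'$. So $F'$ contains a polygonal path from $p$ to $q$ with at most $(C/\delta)^d$ edges. A segment of length $h$ can be traversed from rest to rest in time $T$ with $|x^{(l)}|\le Ch/T^l$. By (M1) and (G1), this satisfies $g\le0$ once $Ch/T^l\le\mu A_l$ for all $l$. Hence $\log(T'/T_0)$ is polynomially bounded.

For $T=T_0(1+\gamma)^i$, $i=0,1,\dots$, rescale $[0,T]$ to $[0,1]$, which replaces $A_l$ by $A_lT^l$. Run Algorithm 1 on $[0,1]\times F'$ with tolerances $\mu\gamma$ and $\delta/2$, and stop at the first success. By (M2), slowing down preserves feasibility, so every $T>T'$ succeeds. We therefore stop after polynomially many trials, with $T\le(1+\gamma)T'$. Slowing the output down by the factor $1+\gamma$ gives a trajectory $x$ with $g\le0$ and duration at most $(1+\gamma)^2T^*$.

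(b) The valid values of $\varrho$ form an interval with left end $0$, defined by a first order formula. By Theorem \ref{CAD} we can compute a valid rational $\varrho\ge2^{-\poly(L)}$. After halving it, we can also compute a valid rational $n_c$ for any rational $c$.

Let $(\psi_c)$ be a partition of unity by $C^r$ tensor product B-splines on a grid of spacing $\varrho/C$, with $\psi_c$ supported within $\varrho/4$ of $c$. Put $V=\sum_c\psi_cn_c$. Let $\delta\le\varrho^2/8$ and $s=\delta/\varrho$. A point $y$ within $\delta$ of $F$ has the form $y=y_0+sb$, with $y_0\in F$ and $|b|\le\varrho$. Then
\[
y+sV(y)=y_0+\sum_cs\,\psi_c(y)(n_c+b).
\]
Add the terms one at a time. Each partial sum is within $\varrho$ of every $c$ with $\psi_c(y)\ne0$, so by the cone condition each lies in $F$.

Thus $\tilde x=x+sV(x)$ lies in $F$, where $x$ is the trajectory from (a). By the chain rule, $|J\tilde x-Jx|\le2^{\poly(L)}\delta$. We choose $\delta$ so that this is at most $\mu\gamma$, and slow down by $1+\gamma$ once more to restore $g\le0$.

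The new trajectory goes from rest at $p+sV(p)$ to rest at $q+sV(q)$. The segments joining these points to $p$ and $q$ have length at most $s$. They lie in $F$, by the same argument with $b=0$. For small $\delta$, each can be traversed from rest to rest in time $\gamma T_0$ with $g\le0$. All the requirements on $\delta$ are met with $\log(1/\delta)=\poly(L,\log(1/(\mu\gamma)))$. The total duration is at most $((1+\gamma)^3+2\gamma)T^*\le(1+\epsilon)T^*$.
\end{proof}

Part (a) covers curves, surfaces and sets with singular points. Applied with tolerance $\delta/2$ to the points at distance at least $\delta$ from the obstacles, it gives a collision-free trajectory within a factor $1+\epsilon$ of the best one with constant safety margin $\delta$.

\begin{theorem}\label{Hard}
Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves the guarantee of Theorem \ref{Main}, even for $d=1$ and $r=2$, after either of the following changes:
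\begin{enumerate}
\item[a)] $1/\epsilon$ is replaced by $\log(1/\epsilon)$ in the running time;
\item[b)] the set $F$ constrains $(t,x,x')$ instead of $(t,x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take a Subset Sum instance with positive integers $c_1,\dots,c_n$, total $c$, and target $b\le c$. Let $f$ consist of $n$ tents, the $i$-th having base $[(i-1)/n,i/n]$ and height $c_i/(2nc)$, and let $f=0$ elsewhere. Then $f$ is $1$-Lipschitz, and the $i$-th tent has area $c_i/(4n^2c)$.

With $A_1=A_2=1$, ask for a motion from rest at $0$ to rest at $b/(4n^2c)$ with $x'(t)\in\{0,f(t)\}$. A solution of the instance gives such a motion. Conversely, suppose a motion between these states has $\dist(x'(t),\{0,f(t)\})\le2\gamma$ throughout. By continuity, $x'$ stays near a single branch on the part of each tent where $f>4\gamma$. So $x(1)$ is within $6\gamma$ of a sum of tent areas. For $\gamma=1/(25n^2c)$, this forces the instance to have a solution.

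For (a), take $\epsilon=\gamma$, no obstacles, and
\[
g=\max\bigl\{|u_1|-1,\ |u_2|-1,\ \tfrac12\dist(u_1,\{0,f(t)\})\bigr\}.
\]
For (b), omit the last term, put the velocity constraint into $F$, and take $\delta=\gamma$ and $\epsilon=1/8$.
\end{proof}

\section{Conclusion}

Two-pass path parametrization rests on a short description of reachable states. We have shown that an approximate description of polynomial size exists in every fixed dimension and order, for semialgebraic geometry and Lipschitz actuation constraints that are convex in the highest derivative. Geometric accuracy then costs only a polylogarithmic factor. For rest-to-rest motion under derivative bounds in static semialgebraic Lipschitz domains, the minimum time has a fully polynomial approximation scheme.

We have not removed the tolerance $\delta$ for arbitrary closed semialgebraic sets. A natural route would be a quantitative form, for relaxations of the geometry, of the continuity statement in \cite[Theorem 3(b)]{SMK}. Reducing the degrees of the polynomial bounds to practical values is also open.

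\end{document}
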